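\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf Zero-temperature aging laws of the spherical model with multi-species non-reciprocal interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all the aging laws of the zero-temperature spherical model whose couplings are drawn from the real elliptic ensemble, with symmetry parameter $|\eta|<1$, and multiplied by positive gains that depend on the species of the two spins. The number of species is finite, the initial state is random, and the thermodynamic limit is taken first. After a long waiting time $t_w$, the autocorrelation is a finite sum of cosines whose envelopes decay on the scale $t_w^{1/(2k)}$, for some integer $k\ge1$. For $\eta\ge0$, a lower bound on the correlation leaves a single law, a Gaussian on the scale $\sqrt{t_w}$. For every $\eta<0$, however close to zero, we construct ensembles that realize every $k$, with arbitrarily prescribed frequencies, weights and widths. Two species already give undamped oscillations or, after tuning one gain, the exponent $1/4$. The same examples show that the universal $t^{-1/2}$ decay of critical linear random networks, known for non-negative reciprocal correlations, does not extend to negative ones.
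\end{abstract}

\tableofcontents

\section{Introduction}

Neural networks and ecosystems consist of several types of units, and the statistics of a coupling $J_{ij}$ depends on the types of $i$ and $j$ \cite{Aljadeff,Grilli}. It is therefore important to know which predictions of homogeneous random models survive when this structure is included. The spherical model is a convenient place to ask the question, since its dynamics is linear up to a global normalization. With symmetric couplings it displays full aging: after a waiting time $t_w$, the correlation relaxes over a time of order $t_w$ \cite{CD}.

Random non-reciprocal couplings remove aging at positive temperature \cite{CS,Garces}, whereas a deterministic antisymmetric coupling between two identical symmetric systems produces full aging with oscillations \cite{Lorenzana}. Stariolo and Metz \cite{SM} recently solved the zero-temperature dynamics for the real elliptic ensemble, in which $J_{ij}$ and $J_{ji}$ have correlation coefficient $\eta$. For $|\eta|<1$ they found a plateau that grows with $t_w$, followed by an exponential tail. They also found a transition at $\eta=0$, below which the tail oscillates. These oscillations start after a time proportional to $t_w$, when the correlation is already exponentially small.

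For structured couplings, the closest results concern a one-time quantity, the squared norm of the solution of a critically damped linear system. It decays as $t^{-1/2}$ in the elliptic ensemble \cite{CM} (see also \cite{Marti}). Erd\H{o}s, Kr\"uger and Renfrew proved that this exponent persists for general variance profiles, provided that the reciprocal correlations vanish \cite{EKR1} or are non-negative \cite{EKR2}. For other signs they obtained a contour-integral formula and noted that the spectrum can take many shapes, but they did not determine the long-time behaviour.

Here we determine how far the results of \cite{SM} extend when the elliptic couplings, with $|\eta|<1$, are multiplied by positive gains depending on finitely many species. We take $N\to\infty$ first and start from a random state. We prove that, as $t_w\to\infty$ and uniformly in $\tau\ge0$,
\begin{equation}
C(t_w+\tau,t_w)=\sum_j p_j\cos(\omega_j\tau)\,
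\Phi_k\!\left(\frac{\tau}{(c_jt_w)^{1/(2k)}}\right)+o(1),
\label{law}
\end{equation}
where the sum is finite, $k\ge1$ is an integer, $c_j,p_j>0$, $\sum_jp_j=1$, and
\begin{equation}
\Phi_k(s)=\frac{\int_{\mathbb R}e^{-v^{2k}}\cos(sv)\,dv}{\int_{\mathbb R}e^{-v^{2k}}\,dv}.
\end{equation}
The relaxation time thus always diverges, but never faster than $\sqrt{t_w}$. For $\eta\ge0$, only $k=1$ and $\omega_j=0$ occur. For each $\eta<0$, \emph{every} law of the form (\ref{law}) occurs. The critical decay of the squared norm is $t^{-1/(2k)}$, so the sign assumption of \cite{EKR2} cannot be dropped.

Section \ref{model} defines the model. Section \ref{solution} derives Eq.~(\ref{law}) for a wider class of Gaussian ensembles. Section \ref{results} contains the lower bound for $\eta\ge0$ and the constructions for $\eta<0$. We discuss the scope of the results in section \ref{discussion}, and prove a lemma on resolvents in the Appendix.

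\section{The spherical model with multi-species interactions}
\label{model}

The spins obey
\begin{equation}
\frac{dS_i}{dt}=\sum_{j=1}^NS_jJ_{ji}-\zeta(t)S_i+h_i(t),\qquad i=1,\dots,N,
\end{equation}
where $\zeta(t)$ enforces $\sum_iS_i^2=N$. The initial state is uniform on the sphere and independent of the couplings. The correlation and the response are $N^{-1}\sum_iS_i(t)S_i(t')$ and $N^{-1}\sum_i\delta S_i(t)/\delta h_i(t')$, both at $h=0$.

Let $\xi$ be a real Gaussian elliptic matrix with zero diagonal, $\langle\xi_{ij}^2\rangle=1/N$ and $\langle\xi_{ij}\xi_{ji}\rangle=\eta/N$, where $|\eta|<1$. We divide the spins into finitely many species, with limiting fractions $n_a>0$, and set
\begin{equation}
J_{ij}=g_{ab}\,\xi_{ij}\qquad\text{for $i$ in species $a$ and $j$ in species $b$}.
\label{multi}
\end{equation}
The gains $g_{ab}>0$ are independent of $N$ and need not be symmetric. We call this a \emph{multi-species ensemble}. The model of \cite{SM} has one species and unit gain.

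The analysis of section \ref{solution} applies more generally to
\begin{equation}
J=A+\sigma X,\qquad\sigma>0.
\label{general}
\end{equation}
Here $X$ is a Ginibre matrix, with independent centred real Gaussian entries of variance $1/N$. The matrix $A$ is any fixed non-commutative polynomial in further independent Ginibre matrices, their transposes, and real elements of a finite-dimensional algebra $\mathcal B$. This algebra is either spanned by the projectors $P_a$ onto the species, or consists of the matrices $B\otimes I$ with $B$ of fixed size. The class includes species-dependent symmetry parameters $|\eta_{ab}|<1$, and Hebbian couplings with asymmetric noise.

To write (\ref{multi}) in this form, take $\sigma^2=(1-|\eta|)\min g_{ab}^2$ and
\begin{equation}
A=\sum_{a,b}P_a\left[g_{ab}\sqrt{|\eta|/2}\,\big(X_1+\operatorname{sgn}(\eta)X_1^T\big)
+\sqrt{(1-|\eta|)g_{ab}^2-\sigma^2}\;X_2\right]P_b .
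\end{equation}
The off-diagonal covariances agree, and the diagonal vanishes in operator norm as $N\to\infty$.

\section{Analytical solution of the long-time dynamics}
\label{solution}

\subsection{The thermodynamic limit and the edge function}

We use Voiculescu's theorem in the following form \cite[section 5.4]{AGZ}. The normalized trace of any polynomial in the above matrices converges almost surely to a trace $\varphi$, under which the Ginibre matrices become circular elements, free from each other and from $\mathcal B$. We keep the same letters for the limiting operators, and write $\|Y\|_2^2=\varphi(YY^*)$.

At $h=0$, the row vector $S(t)$ is proportional to $S(0)e^{tJ}$. The matrix norms stay bounded and quadratic forms concentrate on the sphere. Hence, as in \cite{SM}, the correlation and the response converge at fixed times $t\ge t'$ to
\begin{equation}
C(t,t')=\frac{W(t,t')}{\sqrt{W(t)W(t')}},\qquad
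G(t,t')=\sqrt{\frac{W(t')}{W(t)}}\;\varphi\big(e^{(t-t')J}\big),
\label{CG}
\end{equation}
where $W(t,t')=\varphi(e^{tJ}e^{t'J^*})$ and $W(t)=W(t,t)$.

Define $K_J(z,w)=\varphi[(z-J)^{-1}(w-J^*)^{-1}]$, and $K_A$ likewise. For large $|z|$ and $|w|$, expand both resolvents in $\sigma$. The only non-crossing pairing of the factors $X$ with the factors $X^*$ is the nested one, so
\begin{equation}
K_J=\sum_{n\ge0}\sigma^{2n}K_A^{n+1}=\frac{K_A}{1-\sigma^2K_A}.
\label{ladder}
\end{equation}
Words that contain $X$ but not $X^*$ have no pairing at all, so $\varphi(e^{\tau J})=\varphi(e^{\tau A})$.

Write $z=x+iy$ and $R(z)=(z-A)^{-1}$. Let $x_A$ be the largest real part in the spectrum of the operator $A$. For $x>x_A$ we set
\begin{equation}
f(z)=\sigma^2\|R(z)\|_2^2,\qquad F(z)=\sigma^2\left(\frac1{f(z)}-1\right).
\end{equation}
We call $F$ the \emph{edge function}, because $f=1$ is the familiar equation for the spectral edge of a deformed Ginibre matrix \cite{Khoruzhenko,BL}. By (\ref{ladder}), $F$ is the real-analytic continuation of $1/K_J(z,\bar z)$. It is even in $y$, since the matrices are real.

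The polynomial form of $A$ enters through one fact.

\begin{lemma}\label{blowup}
The function $\|R(z)\|_2$ is unbounded on the half-plane $x>x_A$.
\end{lemma}

For scalar coefficients this follows from a theorem of Miyagawa \cite{Miyagawa}, which states that an $L^2$-bounded rational function of free semicircular elements is a bounded operator. The Appendix gives a proof for coefficients in $\mathcal B$.

\begin{lemma}\label{edge}
There is $x_0>x_A$ such that $F>0$ for $x>x_0$, and $F$ has a finite, nonzero number of zeros $z_j=x_0+i\omega_j$ on the line $x=x_0$. For each of them there are $\beta_j,c_j>0$ and an integer $k_j\ge1$ with
\begin{equation}
\partial_xF(z_j)=2\beta_j,\qquad F(z_j+iy)=\beta_jc_j\,y^{2k_j}\big(1+O(y)\big).
\label{data}
\end{equation}
\end{lemma}

\begin{proof}
The function $f$ vanishes at infinity, so by Lemma \ref{blowup} the set $\{f\ge1\}$ is nonempty and bounded. Its largest real part $x_0>x_A$ is attained. On the line $x=x_0$, the analytic function $1-f$ is non-negative and tends to one. Its zeros are therefore finite in number and of even order.

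As the squared norm of a holomorphic function, $f$ is subharmonic. It is smaller than one for $x>x_0$ and equals one at $z_j$. Hopf's boundary-point lemma gives $\partial_xf(z_j)<0$, that is, $\beta_j>0$.
\end{proof}

Near $z_j$, the curve $F=0$ is $x\simeq x_0-\frac12c_j(y-\omega_j)^{2k_j}$. Thus $k_j$ measures the flatness of the edge.

In the examples we will identify these data by the following \emph{continuation rule}. Suppose that $\tilde F$ is real-analytic near a closed half-plane $x\ge x_*$ and equals $1/K_J(z,\bar z)$ for large $x$. Suppose also that $\tilde F$ is positive for $x>x_*$ and has a zero on $x=x_*$. Then $x_0=x_*$, and (\ref{data}) can be read from $\tilde F$. Indeed, $F=\tilde F$ for $x\ge\max(x_0,x_*)$, so both functions vanish somewhere on the boundary of that half-plane.

\subsection{Correlation and response at long times}

Let $k=\max_jk_j$. For the zeros with $k_j=k$, define weights of total mass one by
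\begin{equation}
p_j\propto\frac1{\beta_j\,c_j^{1/(2k)}}.
\label{weights}
\end{equation}
Below, $M$ and $\kappa$ denote positive constants that depend only on the ensemble and may change from line to line.

\begin{theorem}\label{classification}
For every ensemble (\ref{general}), and in particular for every multi-species ensemble, Eq.~(\ref{law}) holds uniformly in $\tau\ge0$ as $t_w\to\infty$. The sum runs over the zeros with $k_j=k$. Moreover,
\begin{equation}
W(t)=\big(M+o(1)\big)\,t^{-1/(2k)}e^{2x_0t}\qquad(t\to\infty),
\label{norm}
\end{equation}
and, for all $t_w\ge1$ and $\tau\ge0$,
\begin{equation}
|C(t_w+\tau,t_w)|\le M\exp\left(-\frac{\kappa\tau^2}{t_w+\tau}\right),\qquad
|G(t_w+\tau,t_w)|\le Me^{-\kappa\tau}.
\label{tails}
\end{equation}
\end{theorem}

\begin{proof}
Put $t=t_w+\tau$ and fix $L>\|A\|+2\sigma$. Cauchy's formula gives
\begin{equation}
W(t,t_w)=\oint_{|w|=L}\frac{dw}{2\pi i}\oint_{|z|=L}\frac{dz}{2\pi i}\;
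e^{tz+t_ww}\,\frac{K_A(z,w)}{\mathcal D(z,w)},\qquad\mathcal D=1-\sigma^2K_A .
\label{cauchy}
\end{equation}

\emph{Zeros of the denominator.} Let $U_\delta=\{\re z\ge x_0-\delta\}\cup\{|z|\ge L\}$ for $0\le\delta<x_0-x_A$. We have $f\le1$ on $U_0$, with equality only at the points $z_j$. If $z,w\in U_0$ and $\mathcal D(z,w)=0$, then
\[
\sigma^2\|R(z)-R(\bar w)\|_2^2=f(z)+f(\bar w)-2\le0 .
\]
Hence $z=\bar w=z_j$ for some $j$.

Since $\mathcal D(z,\bar z)=fF/\sigma^2$, Eq.~(\ref{data}) gives $\partial_z\mathcal D(z_j,\bar z_j)=\beta_j/\sigma^2\ne0$. For $w=\bar z_j-iy$ with $y$ small, the implicit function theorem then gives a simple zero at $z=z_j+iy-E_j(y)$, with $E_j$ analytic. Expanding $\mathcal D$ in its first argument around $z_j+iy$, and using (\ref{data}) again, we find
\begin{equation}
E_j(y)=c_j\,y^{2k_j}\big(1+O(y)\big).
\label{E}
\end{equation}
The residue $a_j(y)$ of $K_A/\mathcal D$ at this zero is analytic, and $a_j(0)=1/\beta_j$.

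\emph{Deformation of the contours.} We first move the $w$ contour in (\ref{cauchy}) to $\partial U_0$, which crosses no singularity. We then move the $z$ contour separately for each $w$.

For small $\delta$, the only zero of $\mathcal D(\cdot,\bar z_j)$ in $U_\delta$ is $z_j$. By continuity, there is $y_0>0$ such that, for $w=\bar z_j-iy$ with $|y|\le y_0$, the only zero in $U_\delta$ is the one found above, and it stays away from $\partial U_\delta$. For these $w$ we move the $z$ contour to $\partial U_\delta$. For the remaining $w\in\partial U_0$, compactness gives $\delta'>0$ such that $\mathcal D(\cdot,w)$ is uniformly bounded away from zero on $U_{\delta'}$, and we move the contour to $\partial U_{\delta'}$. The result is
\begin{equation}
e^{-x_0(t+t_w)}W(t,t_w)=\sum_j\frac{e^{i\omega_j\tau}}{2\pi}I_j+O(e^{-\kappa t}),\qquad
I_j=\int_{-y_0}^{y_0}a_j(y)\,e^{i\tau y-tE_j(y)}\,dy .
\label{reduced}
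\end{equation}
By (\ref{E}) and Young's inequality, we may take $y_0\le1$ so small that
\begin{equation}
\re E_j(y+ih)\ge\tfrac14c_j\,y^{2k_j}-M_0h^2\qquad(|y|\le y_0,\ 0\le h\le y_0)
\label{coercive}
\end{equation}
for some constant $M_0>0$.

\emph{Scaling form.} Substitute $y=v/(c_jt)^{1/(2k_j)}$ in $I_j$. By (\ref{coercive}) with $h=0$, the factor $a_je^{-tE_j}$ converges in $L^1(dv)$ to $\beta_j^{-1}e^{-v^{2k_j}}$. Therefore, uniformly in $\tau$,
\begin{equation}
I_j=\frac{\int e^{-v^{2k_j}}dv}{\beta_j(c_jt)^{1/(2k_j)}}
\left[\Phi_{k_j}\!\left(\frac{\tau}{(c_jt)^{1/(2k_j)}}\right)+o(1)\right].
\label{Ij}
\end{equation}
The zeros with $k_j=k$ dominate, and setting $\tau=0$ yields (\ref{norm}).

\emph{Tails.} Raise the path in $I_j$ to the height $\vartheta\tau/t$, where $\vartheta=\min(y_0,1/(2M_0))$. At any point $y+ih$ of the new path, including its two vertical sides, (\ref{coercive}) bounds the exponential by $\exp(-\tau h/2-tc_jy^{2k_j}/4)$. Hence
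\[
|I_j|\le Mt^{-1/(2k)}e^{-\vartheta\tau^2/(2t)}+Me^{-\kappa t}.
\]
Since $\tau^2/t\le t$, Eqs.~(\ref{norm}) and (\ref{reduced}) give the first bound in (\ref{tails}). The second follows from (\ref{CG}), (\ref{norm}) and $\|e^{\tau A}\|\le Me^{x_1\tau}$, where $x_1$ is any fixed number in $(x_A,x_0)$.

Finally, for $\tau\le t_w^{3/4}$ we have $t/t_w\to1$. In this range (\ref{reduced}) and (\ref{Ij}) give (\ref{law}), because conjugate zeros have equal data. For $\tau>t_w^{3/4}$, both $C$ and the sum in (\ref{law}) tend to zero uniformly.
\end{proof}

\subsection{The edge function of a multi-species ensemble}

For the ensemble (\ref{multi}), introduce
\begin{equation}
V_{ab}=g_{ab}^2\,n_b,\qquad T_{ab}=\eta\,g_{ab}g_{ba}\,n_b .
\end{equation}
For large $|z|$, the partial traces $r_a(z)=\varphi[P_a(z-J)^{-1}]/n_a$ and the function $K_J$ satisfy
\begin{equation}
\frac1{r_a}=z-\sum_bT_{ab}r_b,\qquad
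K_J(z,\bar z)=n^T(\mathsf D^{-1}-V)^{-1}\mathbf 1,\qquad
\mathsf D=\operatorname{diag}\big(|r_a|^2\big),
\label{dyson}
\end{equation}
where $\mathbf 1$ is the vector of ones. These are the equations of \cite[Theorem 2.7]{EKR2}, written for block-constant profiles. They also follow from the non-crossing Wick rule. Each of the nested pairs joining a $J$ to a $J^*$ gives a factor $V_{ab}$, and the stretches between such pairs sum to $r_a$ and $\bar r_a$.

For $\eta<0$, the same matrix $T$ belongs to an antisymmetric Gaussian ensemble with variances $|\eta|g_{ab}g_{ba}/N$. Consequently,
\begin{equation}
r_a(z)=\int\frac{d\mu_a(\lambda)}{z-i\lambda}
\label{stieltjes}
\end{equation}
for a symmetric probability measure $\mu_a$. By (\ref{dyson}), the moments of $\mu_a$ are polynomials in $T$. They are dominated by the moments of a semicircle law of variance $\max_a\sum_b|T_{ab}|$.

It follows that $r_a$ is holomorphic for $x>0$ and that $|r_a|\le1/x$. Moreover, when $T$ converges, $r_a$ and its derivatives converge uniformly on every half-plane $x\ge x_1>0$. The limit is the solution of the limiting equation that behaves as $1/z$ at infinity.

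\section{Results}
\label{results}

We now find which of the laws (\ref{law}) occur at a given $\eta$. The answer depends only on whether $\eta$ is negative.

\subsection{Regime $0\le\eta<1$}

\begin{theorem}\label{positive}
For every multi-species ensemble with $0\le\eta<1$ and all $t,t'\ge0$,
\begin{equation}
C(t,t')\ge\frac{W(\sqrt{tt'})}{\sqrt{W(t)W(t')}},
\label{lower}
\end{equation}
with equality if $\eta=0$. Consequently, there is $c\ge1/x_0$ such that, uniformly in $\tau\ge0$ as $t_w\to\infty$,
\begin{equation}
C(t_w+\tau,t_w)=\exp\left(-\frac{\tau^2}{4ct_w}\right)+o(1).
\label{gauss}
\end{equation}
\end{theorem}

\begin{proof}
All covariances of the entries are non-negative. By Wick's formula, the moments $\varphi(J^lJ^{*n})$ are non-negative and symmetric in $(l,n)$. Insert
\[
t^lt'^n+t^nt'^l\ge2(tt')^{(l+n)/2}
\]
in the power series of $W(t,t')$. This gives $W(t,t')\ge W(\sqrt{tt'})$. At $\eta=0$ only the terms $l=n$ contribute, so equality holds.

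The same series shows that $W\ge1$, whence $x_0>0$. When (\ref{norm}) is inserted in (\ref{lower}), the powers of time cancel, and
\[
C(t_w+\tau,t_w)\ge(1-o(1))\,e^{-x_0(\sqrt{t_w+\tau}-\sqrt{t_w})^2}
\ge(1-o(1))\,e^{-x_0\tau^2/(4t_w)} .
\]
Compare this with (\ref{law}). At fixed $\tau$ we obtain $\sum_jp_j\cos(\omega_j\tau)\ge1$ for every $\tau$, so the sum has a single term, with zero frequency and some width $c$. If $k\ge2$, the choice $\tau=(ct_w)^{1/(2k)}$ would give $\Phi_k(1)\ge1$, which is false. Thus $k=1$. Since $\Phi_1(s)=e^{-s^2/4}$, we obtain (\ref{gauss}) and $c\ge1/x_0$.
\end{proof}

Every $c>0$ occurs, by rescaling the gains. For one species with unit gain and either sign of $\eta$, the curve $F=0$ is an arc of the ellipse with semi-axes $1\pm\eta$. Then (\ref{gauss}) holds with $c=(1+\eta)/(1-\eta)^2$, as can also be seen from the Bessel-function solution of \cite{SM}. The plateau $C\simeq1$, which the preprint version of \cite{SM} assigns to the whole range $\tau\ll t_w$, therefore covers only $\tau\ll\sqrt{t_w}$.

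\subsection{Regime $-1<\eta<0$}

For negative $\eta$, the list of laws in Theorem \ref{classification} cannot be shortened.

\begin{theorem}\label{converse}
Fix $\eta\in(-1,0)$ and an integer $k\ge1$. Let $\{\omega_j\}$ be a finite, nonempty set of real numbers, symmetric about zero. Let $c_j,p_j>0$ take equal values at opposite frequencies, with $\sum_jp_j=1$. Then there is a multi-species ensemble with symmetry parameter $\eta$ for which Eqs.~(\ref{law}) and (\ref{norm}) hold with exactly these data.
\end{theorem}

The construction rests on a simple mechanism. A rare species, coupled antagonistically to an abundant one, acts as a resonator whose frequency $\nu$ can be chosen freely. We connect such resonators in nearly one-way chains, and superpose the chains so as to shape the edge function.

A resonator will contribute one of the functions
\begin{equation}
u_\nu(z)=\frac{|z|^2}{|z^2+\nu^2|^2},\qquad
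h_\nu(z)=\left(1+\frac{\nu^2}{|z|^2}\right)u_\nu(z)
=\frac12\left(\frac1{|z-i\nu|^2}+\frac1{|z+i\nu|^2}\right).
\end{equation}
A \emph{chain function} is a product $H=h_{\nu_1}u_{\nu_2}\cdots u_{\nu_{q-1}}h_{\nu_q}$, with $q\ge3$ and all $\nu_l>0$. For $\epsilon>0$, let $\|\cdot\|_\epsilon$ be the supremum over $x\ge\epsilon$ of the moduli of all partial derivatives of order at most $2k$.

\begin{lemma}\label{chains}
Fix $\eta\in(-1,0)$, chain functions $H_1,\dots,H_m$, a compact set $\mathcal W\subset[0,\infty)^m$, and $\epsilon,\delta>0$. There is $s>0$ with the following property. For each $w\in\mathcal W$, some multi-species ensemble with symmetry parameter $\eta$ satisfies
\begin{equation}
\frac1{K_J(z,\bar z)}=s\left(\frac1{f_w(z)}-1\right)\quad\text{for large }x,\qquad
\Big\|f_w-\sum_\alpha w_\alpha H_\alpha\Big\|_\epsilon<\delta .
\label{realize}
\end{equation}
On $x>\epsilon/2$, the function $f_w$ is positive, real-analytic, subharmonic and even in $y$, and it vanishes at infinity. The map $w\mapsto f_w$ is continuous for $\|\cdot\|_\epsilon$.
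\end{lemma}

\begin{proof}
For each factor of each $H_\alpha$, create a rare species $a$ and an abundant partner $a'$. Their fractions are $n_a=n_*$ and $n_{a'}=n_*/\gamma$, where $\gamma$ is small and $n_*$ is fixed by normalization.

Define a matrix $V^0$ as follows. For a pair with frequency $\nu$, set
\[
V^0_{aa'}=\lambda,\qquad V^0_{a'a}=\gamma\lambda' .
\]
Here $(\lambda,\lambda')=(\nu^2/\eta^2,\nu^2)$ for the first pair of a chain, and $(\lambda,\lambda')=(\nu^2,\nu^2/\eta^2)$ for the other pairs. If the rare species $b$ follows the rare species $a$ in the chain $\alpha$, of length $q$, add the link
\[
V^0_{ab}=\left(\frac{w_\alpha}{s\,n_*}\right)^{1/(q-1)} .
\]
All other entries vanish. We choose the gains $g_{ab}^2=V^0_{ab}/n_b+s$, which are positive.

Then $V=V^0+s\mathbf 1n^T$. By (\ref{dyson}) and the Sherman--Morrison formula, the identity in (\ref{realize}) holds with
\begin{equation}
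f_w=s\,n^T(\mathsf D^{-1}-V^0)^{-1}\mathbf 1
=s\sum_{l\ge0}\ \sum_{a_0,\dots,a_l}n_{a_0}|r_{a_0}|^2\,V^0_{a_0a_1}|r_{a_1}|^2\cdots V^0_{a_{l-1}a_l}|r_{a_l}|^2 .
\label{paths}
\end{equation}
The only loops in this sum over paths are $a\to a'\to a$, with weight $\gamma\lambda\lambda'|r_ar_{a'}|^2$. Since $|r_a|\le1/x$, this weight is below $1/2$ on $x>\epsilon/2$ once $\gamma$ is small. The loops therefore sum to convergent geometric series. Each term of (\ref{paths}) is the squared modulus of a holomorphic function. Together with (\ref{stieltjes}), this gives the stated regularity and the continuity in $w$.

It remains to prove the approximation. Let $s\to0$ at fixed $\gamma$. Across a link, $g_{ab}^2g_{ba}^2=O(s^{1-1/(q-1)})$, which vanishes because $q\ge3$. The only entries of $T$ that survive are thus
\[
T_{aa'}\to\eta\sqrt{\lambda\lambda'}=-\nu^2,\qquad T_{a'a}\to-\gamma\nu^2 .
\]
If we next let $\gamma\to0$, then $r_{a'}\to1/z$ and $r_a\to z/(z^2+\nu^2)$.

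Paths that miss some link of their chain contribute $O(s^{1/(q-1)})$ to (\ref{paths}). Label the pairs of the chain $\alpha$ by $1,\dots,q$. The paths that use all its links contribute exactly
\[
w_\alpha\,\big(1+\nu_1^2|r_{1'}|^2\big)\big(1+\nu_q^2|r_{q'}|^2\big)
\prod_{l=1}^q\frac{|r_l|^2}{1-\gamma\nu_l^4\eta^{-2}|r_lr_{l'}|^2},
\]
which tends to $w_\alpha H_\alpha$. These limits hold in $\|\cdot\|_\epsilon$, uniformly on $\mathcal W$. It suffices to take $\gamma$ small, and then $s$ small.
\end{proof}

Let $\mathcal K_\epsilon$ be the closure in $\|\cdot\|_\epsilon$ of the finite non-negative combinations of chain functions. Let $\mathcal P_x$ denote convolution with the Poisson kernel $x/[\pi(x^2+y^2)]$.

\begin{lemma}\label{poisson}
If $\Psi\ge0$ is even, continuous and compactly supported, then $x^{-q}(\mathcal P_x\Psi)(y)$ belongs to $\mathcal K_\epsilon$ for every integer $q\ge3$.
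\end{lemma}

\begin{proof}
We have
\begin{equation}
\int_0^\infty h_\nu\Psi(\nu)\,d\nu=\frac{\pi}{2x}\mathcal P_x\Psi,\qquad
\int_0^\infty h_\nu\,d\nu=\frac{\pi}{2x},\qquad
\int_0^\infty u_\nu\,d\nu=\frac{\pi}{4x}.
\label{integrals}
\end{equation}
For the last identity, write $u_\nu=\frac14|(z-i\nu)^{-1}+(z+i\nu)^{-1}|^2$. The cross term integrates to zero over $\mathbb R$, since its two poles lie on the same side of the axis.

Multiply the first integral by the second and by $q-2$ copies of the third. The product is a positive multiple of $x^{-q}\mathcal P_x\Psi$. If the integrals are cut off at a finite frequency, the product is a limit of Riemann sums of chain functions, so it lies in $\mathcal K_\epsilon$.

On $x\ge\epsilon$, each derivative of $u_\nu$ or $h_\nu$ is bounded by a constant times $h_\nu$. The truncated integrals and their derivatives are therefore bounded, and they converge locally uniformly as the cutoff is removed. The first factor and its derivatives vanish at infinity, so the products converge in $\|\cdot\|_\epsilon$.
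\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
We will place the edge at $x_0=\epsilon$, with $\epsilon$ small. Near $\omega_j$ we use the variable $v=(y-\omega_j)/\Lambda$, where $\Lambda=\epsilon^{1/(2k)}$. Note that $\epsilon\ll\Lambda\ll1$.

\emph{The target.} Set $b_j=b/(p_jc_j^{1/(2k)})$, with $b$ so large that all $b_j>3$. Fix an integer $q>\max_jb_j$. To a function $f$ we associate the vector $\Theta(f)$ with components
\[
\theta_{jl}=\frac{\Lambda^l}{l!}\,\partial_y^lf(\epsilon+i\omega_j)\quad(0\le l\le2k),\qquad
\theta_j'=-\epsilon\,\partial_xf(\epsilon+i\omega_j).
\]
Only the frequencies $\omega_j\ge0$ are listed, and odd $l$ are omitted when $\omega_j=0$. Our target is the vector $\theta^*$ with
\begin{equation}
\theta^*_{j0}=1,\qquad\theta^*_{j,2k}=-\tfrac12c_jb_j,\qquad(\theta^*)'_j=b_j,
\label{target}
\end{equation}
and all other components zero.

\emph{Profiles.} Choose an even smooth cutoff $0\le\chi\le1$ that equals one on some interval $|v|\le v_0$, and is supported where $c_jb_jv^{2k}\le1$ for all $j$. For a vector $\theta$, put
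\[
\Psi_j^\theta(v)=\chi(v)\sum_l\theta_{jl}v^l .
\]
Take a closed simplex $\Sigma$ with $\theta^*$ in its interior. If $\Sigma$ is small enough, every $\theta\in\Sigma$ satisfies $\Psi_j^\theta\ge0$, $3<\theta_j'/\theta_{j0}<q$, and
\begin{equation}
\partial_v^{2k}\Psi_j^\theta<0\quad\text{for }|v|\le v_0,\qquad
\Psi_j^\theta<1\quad\text{for }|v|\ge v_0 .
\label{strict}
\end{equation}
By compactness, (\ref{strict}) holds with a uniform margin. Neither $\Sigma$ nor this margin depends on $\epsilon$.

Let $Q_j^\theta(\varsigma)$ be the convex combination of $\varsigma^{-3}$ and $\varsigma^{-q}$ whose derivative at $\varsigma=1$ is $-\theta_j'/\theta_{j0}$. At the frequency $-\omega_j$, use the same $Q_j^\theta$ and the reflected profile. By Lemma \ref{poisson},
\[
f^\theta(x+iy)=\sum_jQ_j^\theta\!\left(\frac x\epsilon\right)
\big(\mathcal P_{x/\Lambda}\Psi_j^\theta\big)\!\left(\frac{y-\omega_j}{\Lambda}\right)
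\]
belongs to $\mathcal K_\epsilon$.

For smooth compactly supported $\Psi$, we have $\mathcal P_\varsigma\Psi\to\Psi$ uniformly with all derivatives as $\varsigma\to0$, while $\partial_\varsigma\mathcal P_\varsigma\Psi$ stays bounded. As $\epsilon\to0$, the supports of the different profiles become disjoint, and we obtain two facts:
\begin{itemize}
\item $\Theta(f^\theta)\to\theta$;
\item on the line $x=\epsilon$, the difference $f^\theta-\sum_j\Psi_j^\theta((y-\omega_j)/\Lambda)$ tends to zero uniformly, together with its derivatives $(\Lambda\partial_y)^l$ for $l\le2k$.
\end{itemize}

\emph{Exact tuning.} Fix a small $\epsilon$. At each vertex of $\Sigma$, approximate $f^\theta$ by a finite non-negative combination of chain functions. Extend the coefficients affinely to a map $w(\theta)$ on $\Sigma$, and apply Lemma \ref{chains} with $\mathcal W=w(\Sigma)$.

The map $\Theta$ is linear and $\Psi_j^\theta$ is linear in $\theta$. Hence both facts above hold for $f_{w(\theta)}$ throughout $\Sigma$, with errors as small as we wish. In particular, we can arrange that
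\[
|\Theta(f_{w(\theta)})-\theta|<\operatorname{dist}(\theta^*,\partial\Sigma).
\]
The continuous map $\theta\mapsto\theta^*+\theta-\Theta(f_{w(\theta)})$ then sends $\Sigma$ into itself. By Brouwer's theorem it has a fixed point, where $\tilde f=f_{w(\theta)}$ satisfies $\Theta(\tilde f)=\theta^*$ exactly.

\emph{The resulting edge.} If the errors are smaller than the margin in (\ref{strict}), then on the line $x=\epsilon$ we have $\partial_y^{2k}\tilde f<0$ in each interval $|y-\omega_j|\le\Lambda v_0$, and $\tilde f<1$ outside these intervals. By (\ref{target}) and Taylor's formula, $\tilde f\le1$ on the whole line, with equality exactly at the points $\omega_j$. The maximum principle gives $\tilde f<1$ for $x>\epsilon$.

The continuation rule therefore applies to $\tilde F=s(1/\tilde f-1)$, and $x_0=\epsilon$. Using $\Lambda^{2k}=\epsilon$, we read from (\ref{target}) that
\[
\beta_j=\frac{sb_j}{2\epsilon},\qquad
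\tilde F(z_j+iy)=\beta_jc_j\,y^{2k}\big(1+O(y)\big).
\]
The orders and widths are the prescribed ones. The weights (\ref{weights}) are proportional to $1/(b_jc_j^{1/(2k)})=p_j/b$. Theorem \ref{classification} completes the proof.
\end{proof}

We note two consequences, valid for each $\eta\in(-1,0)$.
\begin{itemize}
\item At fixed $\tau$, the correlation tends to $\sum_jp_j\cos(\omega_j\tau)$. By Bochner's theorem, these limits approximate every real, continuous, normalized stationary correlation function, uniformly on bounded intervals.
\item Consider the critical linear system $\dot S=S(J/x_0-1)$ with a random unit initial vector. As $N\to\infty$, its squared norm tends to $e^{-2t}W(t/x_0)$, which decays as $t^{-1/(2k)}$. Every $k$ occurs, whereas \cite[Theorem 2.6]{EKR2} gives $t^{-1/2}$ for non-negative reciprocal correlations.
\end{itemize}

\subsection{An example with two species}

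The preceding construction uses many species. The first new laws need only two.

\begin{proposition}\label{two}
For every $\eta\in(-1,0)$, there are two-species ensembles with symmetric gains that obey each of the laws
\[
C=\cos(\omega\tau)\,e^{-\tau^2/(4ct_w)}+o(1),\qquad
C=\Phi_2\!\left(\frac{\tau}{(c't_w)^{1/4}}\right)+o(1),
\]
for some $\omega,c,c'>0$.
\end{proposition}

\begin{proof}
Take $n_1=\gamma n_2$, $g_{11}^2=\rho/n_1$, $g_{12}^2=g_{21}^2=1/(|\eta|n_2)$ and $g_{22}^2=\gamma/n_2$. Then
\[
V=\begin{pmatrix}\rho&1/|\eta|\\ \gamma/|\eta|&\gamma\end{pmatrix},\qquad T=\eta V .
\]
By (\ref{dyson}), $1/K_J(z,\bar z)=\Delta/\mathcal N$, where $\Delta=\det(1-\mathsf DV)$ and $\mathcal N=n^T\operatorname{adj}(1-\mathsf DV)\mathsf D\mathbf 1$. The adjugate has positive entries wherever $\Delta\ge0$ and $\gamma|r_2|^2<1$. For small $\gamma$, the continuation rule thus reduces the problem to the rightmost zeros of $\Delta$.

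\emph{The limit $\gamma=0$.} Here $r_2=1/z$, $z+1/z=1/r_1+\eta\rho r_1$ and $\Delta=1-\rho|r_1|^2$. Hence, for $x>0$, $\Delta$ vanishes exactly when $z+1/z$ lies on the ellipse with semi-axes $\alpha_\pm=\sqrt\rho\,(1\pm\eta)$. Its gradient is nonzero there unless $z=1$. With $|z|^2=e^\ell$ and $\Gamma=\alpha_-^2/\alpha_+^2>1$, the curve reads
\[
x^2=\Xi(\ell)=e^\ell\,\frac{\alpha_-^2+2-2\cosh\ell}{2(\Gamma+1)+2(\Gamma-1)\cosh\ell},\qquad
y^2=e^\ell-\Xi(\ell)\ge0 .
\]
The numerator is strictly concave and the denominator is log-convex, so $(\log\Xi)''<0$ where $\Xi>0$. Also $(\log\Xi)'(0)=1$. Therefore $\Xi$ has a unique, nondegenerate maximum at some $\ell_*>0$.

Put $Y_*=e^{\ell_*}-\Xi(\ell_*)$. This number has the sign of $2\cosh\ell_*+2-\alpha_+^2$, so it is positive if $\alpha_+\le2$. If $\alpha_+>2$, define $\ell_r>0$ by $2\cosh\ell_r=\alpha_+^2-2$. Then $Y_*$ has the sign of
\[
(\log\Xi)'(\ell_r)=1-\frac{\Gamma\upsilon}{\Gamma-\upsilon^2},\qquad\upsilon=\sqrt{1-4/\alpha_+^2}.
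\]
Thus $Y_*$ changes sign once, at the value $\rho_0$ for which $\upsilon^2+\Gamma\upsilon=\Gamma$.

Near $\ell_*$, the quantity $y^2$ is a regular function of $\ell$ with positive derivative. For $\rho<\rho_0$, the curve therefore has exactly two rightmost points, which are non-real and have nonzero curvature. For $\rho=\rho_0$, it has a single rightmost point, $z=e^{\ell_*/2}>1$. Near this point and for $\rho$ near $\rho_0$, the curve is an even graph $x(y)$ with $x''''<0$, and $x''(0)$ has the sign of $Y_*$.

\emph{Small $\gamma>0$.} The function $\Delta$ is even in $y$ and tends to one at infinity. It is continuous in $(\gamma,\rho)$, with all its derivatives, uniformly on half-planes $x\ge x_1>0$. For fixed $\rho<\rho_0$, the two nondegenerate rightmost points persist, which gives the first law.

Near $\rho_0$, the sign change of $x''(0)$ also persists. Hence $x''(0)=0$ at some nearby value of $\rho$, while $x''''<0$ and the other zeros of $\Delta$ remain strictly to the left. This gives the second law.
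\end{proof}

\section{Summary and discussion}
\label{discussion}

We have found all the zero-temperature aging laws of the multi-species ensembles (\ref{multi}), for each $|\eta|<1$. Two conclusions of \cite{SM} hold in all of them: the relaxation time grows with the age of the sample, and the far tails are bounded by exponentials. The shape of the relaxation is universal precisely when $\eta\ge0$. At any negative $\eta$, the gains can produce oscillations of order one at prescribed frequencies, as well as any of the exponents $1/2,1/4,1/6,\dots$ Unlike those of \cite{Lorenzana}, these oscillations need no deterministic coupling, and their envelope never shows full aging.

The independent noise in (\ref{general}) is essential for the restriction on the exponents. Let $H$ be a symmetric Gaussian matrix, and consider
\[
A=\begin{pmatrix}-H^{2p}&H^q\\-H^q&-H^{2p}\end{pmatrix},\qquad1\le q\le2p .
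\]
For $J=A$, the function $W(t,t')$ is the semicircle average of $e^{-(t+t')\lambda^{2p}}\cos[(t-t')\lambda^q]$. Rescaling $\lambda$ by $t_w^{-1/(2p)}$ shows that the relaxation time is $t_w^{q/(2p)}$, so every rational exponent in $(0,1]$ occurs. By Theorem \ref{classification}, adding $\sigma X$ with any $\sigma>0$ turns the exponent into the reciprocal of an even integer.

Our results concern the limit in which $N\to\infty$ precedes $t_w\to\infty$, and we have not estimated how large either must be. The examples use very unequal fractions and gains, and those with $k\ge2$ are tuned. The least number of species needed for a given $k\ge3$ remains open.

\section*{Appendix. Divergence of the resolvent at the spectrum}
\addcontentsline{toc}{section}{Appendix. Divergence of the resolvent at the spectrum}

We prove Lemma \ref{blowup}. The idea of passing from an $L^2$ bound to an operator bound comes from \cite{Miyagawa}, and the last step is the Haagerup-type inequality of Bo\.zejko \cite{Bozejko}.

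The operator $A$ is a polynomial of some degree $d$ in elements of $\mathcal B$ and free semicircular elements $s_1,\dots,s_p$. We use the standard Fock representation \cite{Shlyakhtenko} of the $L^2$ space of the algebra they generate,
\[
\mathcal H=\bigoplus_{n\ge0}\mathcal H_n,\qquad
\mathcal H_n=\mathcal B\otimes\mathcal E^{\otimes n},\qquad
\mathcal E=\mathbb C^p\otimes\mathcal B .
\]
Here $\mathcal B$ is complexified, carries the inner product $\varphi(b^*b')$, and acts on the first factor. The semicircular elements are $s_i=l_i+l_i^*$, where $l_i\psi=1\otimes e_i\otimes\psi$, so that $l_i^*bl_j=\delta_{ij}\varphi(b)$. We write $\Pi_n$ and $\Pi_{\ge n}$ for the projections onto the indicated degrees.

Suppose that $\|R(z)\|_2$ is bounded for $x>x_A$. Choose $z_*$ in the spectrum of $A$ with real part $x_A$, and put $B=z_*-A$. We will show that $B$ is invertible, which is a contradiction.

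\emph{An inverse in $L^2$.} We have $BR(z_*+1/n)=1-R(z_*+1/n)/n$. A weak limit point $\psi\in\mathcal H$ of $R(z_*+1/n)$ therefore satisfies $B\psi=1$. If $e$ is the projection onto $\ker B^*$, then $e=eB\psi=0$. By the polar decomposition, the projections onto $\ker B$ and $\ker B^*$ have equal trace. Hence $B$ is injective on $\mathcal H$, and
\[
\mathcal V=\{\phi\in\mathcal H:\ B\phi\in\mathcal H_0\oplus\dots\oplus\mathcal H_d\}
\]
is a finite-dimensional space containing $\psi$.

\emph{Exponential decay in the degree.} For $v$ in an orthonormal basis of $\mathcal E$, let $\partial_v$ contract the last tensor factor with $v$, and let $\partial_v\mathcal H_0=0$. This operator commutes with $\mathcal B$, and $[\partial_v,s_i]$ has range in $\mathcal H_0$. The range of $[\partial_v,B]$ thus lies in degrees at most $d$, and so $\partial_v\mathcal V\subset\mathcal V$. Moreover,
\begin{equation}
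\|\Pi_{\ge n+m}\phi\|_2^2=\sum_{v_1,\dots,v_n}\|\Pi_{\ge m}\partial_{v_1}\cdots\partial_{v_n}\phi\|_2^2
\qquad(n,m\ge0).
\label{shift}
\end{equation}
Since $\mathcal V$ is finite-dimensional, there is $m$ such that $\|\Pi_{\ge m}\phi\|_2^2\le\frac12\|\phi\|_2^2$ on $\mathcal V$. Equation (\ref{shift}) then gives $\|\Pi_{\ge n+m}\psi\|_2^2\le\frac12\|\Pi_{\ge n}\psi\|_2^2$. Hence $\|\Pi_n\psi\|_2$ decays exponentially.

\emph{Boundedness.} The vector $b_0\otimes e_{i_1}\otimes b_1\otimes\dots\otimes e_{i_n}\otimes b_n$ is the image of $1$ under the Wick product
\[
\sum_{j=0}^nb_0\,l_{i_1}b_1\cdots l_{i_j}b_j\;l^*_{i_{j+1}}b_{j+1}\cdots l^*_{i_n}b_n .
\]
Extend this linearly to a map $\mathsf W$. Its values belong to the algebra, by the recursion
\[
\mathsf W(b\otimes e_i\otimes\phi)=b\,s_i\mathsf W(\phi)-b\,\mathsf W(l_i^*\phi).
\]

Let $\{u_\alpha\}$ be an orthonormal basis of $\mathcal B$. Then $\{u_\alpha^*\}$ is one too, and the operators $u_\alpha l_i$ are isometries with orthogonal ranges. The same is true of their products $L_I$ of any fixed length. For $\phi\in\mathcal H_n$, the $j$th term of $\mathsf W(\phi)$ has the form
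\[
\sum_\alpha\ \sum_{|I|=j,\ |I'|=n-j}\phi_{I\alpha I'}\,L_I\,u_\alpha\,L_{I'}^*,
\qquad\sum|\phi_{I\alpha I'}|^2=\|\phi\|_2^2 .
\]
Its operator norm is at most $\sum_\alpha\|u_\alpha\|\,\|\phi\|_2$. Consequently, $\|\mathsf W(\phi)\|\le M(n+1)\|\phi\|_2$.

The series $Y=\sum_n\mathsf W(\Pi_n\psi)$ therefore converges in operator norm, and $BY=1$. Since $B$ is also injective, it is invertible. \qed

\begin{thebibliography}{99}
\bibitem{Aljadeff} J. Aljadeff, M. Stern and T. Sharpee, Phys. Rev. Lett. \textbf{114}, 088101 (2015).
\bibitem{Grilli} J. Grilli, T. Rogers and S. Allesina, Nat. Commun. \textbf{7}, 12031 (2016).
\bibitem{CD} L. F. Cugliandolo and D. S. Dean, J. Phys. A \textbf{28}, 4213 (1995).
\bibitem{CS} A. Crisanti and H. Sompolinsky, Phys. Rev. A \textbf{36}, 4922 (1987).
\bibitem{Garces} O. Garc\'es and D. Levis, \emph{Fluctuation-dissipation violations in mean-field non-reciprocal spin glasses}, arXiv:2607.25782.
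\bibitem{Lorenzana} G. Garcia Lorenzana, A. Altieri, G. Biroli, M. Fruchart and V. Vitelli, Phys. Rev. Lett. \textbf{135}, 187402 (2025).
\bibitem{SM} D. A. Stariolo and F. L. Metz, \emph{Zero-temperature dynamics of the spherical model with non-reciprocal interactions}, J. Stat. Mech. (2026) 033301, arXiv:2511.16836.
\bibitem{CM} B. Mehlig and J. T. Chalker, J. Math. Phys. \textbf{41}, 3233 (2000).
\bibitem{Marti} D. Mart\'i, N. Brunel and S. Ostojic, Phys. Rev. E \textbf{97}, 062314 (2018).
\bibitem{EKR1} L. Erd\H{o}s, T. Kr\"uger and D. Renfrew, \emph{Power law decay for systems of randomly coupled differential equations}, arXiv:1708.01546.
\bibitem{EKR2} L. Erd\H{o}s, T. Kr\"uger and D. Renfrew, \emph{Randomly coupled differential equations with elliptic correlations}, arXiv:1908.05178.
\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices} (Cambridge University Press, 2010).
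\bibitem{Khoruzhenko} B. Khoruzhenko, J. Phys. A \textbf{29}, L165 (1996).
\bibitem{BL} P. Biane and F. Lehner, Colloq. Math. \textbf{90}, 181 (2001).
\bibitem{Miyagawa} A. Miyagawa, \emph{The spectra of polynomials in free (semi)circular operators}, arXiv:2603.19528; see also arXiv:2109.08841.
\bibitem{Bozejko} M. Bo\.zejko, Infin. Dimens. Anal. Quantum Probab. Relat. Top. \textbf{2}, 203 (1999).
\bibitem{Shlyakhtenko} D. Shlyakhtenko, J. Funct. Anal. \textbf{166}, 1 (1999).
\end{thebibliography}

\end{document}
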